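# An Exponential Sample Complexity Gap between Fourier Neural Operators and Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Fourier neural operators (FNOs) can be exponentially more data-efficient than every kernel method at learning the solution operator of a classical partial differential equation. The equation is the inviscid Burgers equation in an unknown medium of smoothness $s$. The inputs are Gaussian random fields whose Fourier coefficients decay like $|k|^{-a}$. From $M$ samples, kernel regression has worst-case mean squared error at least of order $(\log M)^{-(s+a+1/2)}$, even if the kernel is designed for this equation and this input distribution. The bound extends to random features, operator-valued kernels and linearized networks. For $s>a+1/2$, we construct a kernel that attains it up to factors of $\log\log M$, so the exponent is sharp. On the same problem, empirical risk minimization over FNOs converges at an algebraic rate. For noiseless data and $s>a+1/2$, an FNO with error $O(M^{-(s-a)}\log M)$ can be found in polynomial time.

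## 1 Introduction

Two families of methods are widely used to learn solution operators of partial differential equations (PDEs). Neural operators adapt their features to the observed solutions. Kernel methods fix the features first and fit only their coefficients. Kernel methods are easier to train and analyze, and they match or beat neural operators on several standard benchmarks [4]. This raises a basic question: is there a natural family of PDEs that neural operators learn from polynomially many samples, but that no kernel method does?

The familiar separations between networks and kernels do not answer this question. Their exponential lower bounds come from letting the dimension of an isotropic input grow. In operator learning, the input is a fixed random field with a decaying spectrum, and the target is dictated by an equation. Moreover, a kernel can be tailored to the equation. For a single known PDE, the solution operator itself is a perfect feature.

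We answer the question affirmatively for the conservation law
$$
\rho(x)\,\partial_t v+\partial_x\big(v^2/2\big)=0,\qquad v(\cdot,0)=u, \tag{1.1}
$$
on the torus $\mathbb T=\mathbb R/\mathbb Z$. The unknown smooth coefficient $\rho>0$ describes the medium, for instance its porosity. The task is to learn $S_\rho:u\mapsto v(\cdot,T)$ from Gaussian initial conditions and the corresponding entropy solutions.

The separation comes from shocks. Once a shock has absorbed an interval, the solution depends on the initial data there only through the mass $\int\rho u$ over that interval. This number determines the position of the shock. The output therefore jumps across a hypersurface in input space whose orientation depends on $\rho$. Fixed features must prepare for exponentially many orientations. An adaptive learner only needs to find the right one.

### 1.1 Related Works

**Kernel methods for operators.** Operator-valued kernels and random features are developed in [12, 22, 4]. Algebraic rates hold when the target lies in the reproducing kernel Hilbert space [18], and kernel learning of analytic operators is studied in [2]. We show that no choice of kernel gives an algebraic rate uniformly over the family (1.1).

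**Sample complexity of neural operators.** FNOs were introduced in [19], and approximation by emulating a numerical scheme appears in [16]. Approximation and covering-number bounds are combined in [15] and, for dissipative evolution equations, in [6]. Theorem 3.2 uses that technique. Logarithmic lower bounds are known for the class of all Lipschitz operators [15, 1]. They apply to every learner and so do not distinguish between methods.

**Linear versus nonlinear methods.** The closest result for PDEs is [17]. It shows that architectures with a linear output decoder approximate advection and Burgers operators less efficiently than FNOs. Those lower bounds are algebraic in the decoder size and concern a fixed operator, so they are compatible with polynomial sample complexity for kernels. In a fixed finite dimension, gaps between linear and nonlinear estimators are known at the level of algebraic exponents [9, 11]. Dimension-counting lower bounds in high dimensions appear in [3, 23, 13], and our lower bound ends with such a count. We know of no earlier superpolynomial lower bound against all kernels for a PDE family that neural operators learn at an algebraic rate.

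### 1.2 Main Contributions and Outline

Section 2 defines the problem and the two classes of methods. Proofs are in the appendices.

- **Algebraic rates for FNOs.** Theorem 3.2 covers empirical risk minimization, with noisy outputs and merely measurable media. Theorem 3.3 gives a faster rate in polynomial time for smooth media.
- **A logarithmic barrier for linear methods.** Theorems 4.1(a) and 4.2(a) give a lower bound for every smoothness $s>0$ and every time $T>0$.
- **The sharp exponent.** Theorems 4.1(b) and 4.2(b) match this bound, up to iterated logarithms, when $s>a+1/2$.
- **Persistence under small viscosity.** Section 4.3 shows that the gap does not require exact discontinuities.

## 2 Setting

### 2.1 Background: Operators and Data

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$. Let $(e_k)_{k\in\mathbb Z}$ be the real Fourier basis, and let $\Pi_N$ be the projection onto frequencies $|k|\le N$. Functions on $\mathbb T$ are extended periodically.

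**Inputs.** Fix $a>1/2$. The input law $\mu$ is that of
$$
u=\sum_k\lambda_kg_ke_k,\qquad g_k\overset{\text{i.i.d.}}\sim N(0,1),\qquad \lambda_k\asymp(1+|k|)^{-a}.
$$
The Burgers benchmark of [19] uses such a law with $a=2$. Fix $\alpha\in(0,1]$ with $\alpha<a-1/2$. We use four standard facts [5]: the Hölder norm $\|u\|_{C^\alpha}$ has Gaussian tails, $\mu$ has full support in $C(\mathbb T)$, its Cameron–Martin space is $H^a$, and $\operatorname{Var}\langle w,u\rangle\asymp\|w\|_{H^{-a}}^2$.

**Media.** For $s>0$, define
$$
\mathsf M=\Big\{\rho:\ \tfrac14\le\rho\le2,\ \textstyle\int_{\mathbb T}\rho=1\Big\},\qquad
\mathsf M^s=\Big\{\rho\in\mathsf M:\ \|\rho-1\|_{C^s}\le\tfrac12\Big\}.
$$
The constants $c,C>0$ depend only on $T,s,\alpha,\mu$ and may change between occurrences.

**Solution operators.** The coordinate $\xi(x)=\int_0^x\rho$ turns (1.1) into the usual Burgers equation. The Lax–Oleinik formula [10, §3.4] gives the entropy solution as
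$$
S_\rho(u)(x)=\frac{\xi(x)-\xi(y(x))}{T},\qquad
G(x,y)=\int_0^y\rho u+\frac{(\xi(x)-\xi(y))^2}{2T}, \tag{2.1}
$$
where $y(x)$ is the leftmost minimizer of $G(x,\cdot)$ on $\mathbb R$. The map $y(\cdot)$ is nondecreasing, and $y(x+1)=y(x)+1$. Every minimizer satisfies $\xi(x)-\xi(y)=Tu(y)$. These facts and conservation of mass give
$$
\|S_\rho(u)\|_\infty\le\|u\|_\infty,\qquad \mathrm{TV}(S_\rho(u))\le 2/T,\qquad \langle\rho,S_\rho(u)-u\rangle=0. \tag{2.2}
$$
The bound on the total variation implies
$$
\|S_\rho(u)-\Pi_pS_\rho(u)\|^2\le C/p. \tag{2.3}
$$

**Data.** The learner receives $M$ independent pairs
$$
u_i\sim\mu,\qquad Y_i=S_\rho(u_i)+\kappa\zeta_i,
$$
where the $\zeta_i$ are independent Gaussian white noises and $\kappa\in[0,1]$. The noiseless case $\kappa=0$ is included. With $\mathcal H=L^2(\mu;L^2(\mathbb T))$, the risk of an estimator $\hat S$ is $\mathbb E\|\hat S-S_\rho\|_{\mathcal H}^2$.

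### 2.2 Fourier Neural Operators

We use the pseudo-spectral FNO of [16]. It samples the input on the uniform grid with $2N+1$ points and lifts the values linearly to several channels. It then applies layers
$$
v\mapsto \mathrm{ReLU}\big(Wv+\mathcal F^{-1}(P\,\mathcal Fv)+b\big).
$$
Here $\mathcal F$ is the discrete Fourier transform, $W$ and the conjugate-symmetric $P(k)$, $|k|\le N$, are matrices, and $b$ is a trigonometric polynomial of degree $N$. Finally, the network projects linearly to one channel and returns the trigonometric interpolant. On the grid, a layer can apply any circular convolution and add any position-dependent bias.

For $N\ge2$ and $R\ge1$, let $\Sigma(N,R)$ be the set of FNOs $\Psi$ with cutoff $N$ that satisfy
$$
\text{width}\le C_0RN,\quad \text{depth}\le C_0\log(RN),\quad |\text{parameters}|\le(RN)^{C_0},\quad \sup_u\|\Psi(u)\|\le R.
$$
Here $C_0$ is a sufficiently large constant, and the third condition bounds the modulus of each parameter.

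### 2.3 Linear Methods

Call an object *label-independent* if it is determined by $u_1,\dots,u_M$ and independent internal randomness. Its construction may use full knowledge of (1.1), $\mu$, $T$ and $s$.

**Definition 2.1.** A *linear method with budget $n$* is an estimator of one of the following types.

1. $\hat S(u)=\sum_{j=1}^n\varphi_j(u)v_j$, where the features $\varphi_j\in L^2(\mu)$ are label-independent and the $v_j\in L^2(\mathbb T)$ depend arbitrarily on the data.
2. $\hat S=\sum_{j=1}^nc_jF_j$, where the features $F_j\in\mathcal H$ are label-independent and the $c_j\in\mathbb R$ depend arbitrarily on the data.
3. For $\kappa>0$: $\hat S=F_0+\mathcal A(Y_1,\dots,Y_M)$, where $F_0\in\mathcal H$ and the Hilbert–Schmidt operator $\mathcal A:L^2(\mathbb T)^M\to\mathcal H$ are label-independent. In this case $n=M/\kappa$.

Type 1 contains regression with any scalar kernel, with $n=M$, and allows a learned linear output decoder. Type 2 contains random feature models and linearized networks. It also contains regression with any operator-valued kernel, including a neural tangent kernel, from $p$ linear measurements per output; then $n=Mp$. Type 3 allows operator-valued kernels at infinite resolution, and the Hilbert–Schmidt condition just says that the variance is finite. In types 1 and 2, using the labels to choose among $K$ candidate kernels multiplies the budget by at most $K$.

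## 3 Learning with Fourier Neural Operators

### 3.1 Approximation Bound

**Theorem 3.1 (Approximation Bound).** *For every $\rho\in\mathsf M$, $N\ge2$ and $R\ge1$, there is $\Psi_\rho\in\Sigma(N,R)$ such that*
$$
\sup_{\|u\|_{C^\alpha}\le R}\|\Psi_\rho(u)-S_\rho(u)\|\le CR^2N^{-\alpha/3}.
$$
*Its parameters can be computed from the grid values of $\xi$ in $\mathrm{poly}(N,R)$ arithmetic operations.*

The network, constructed in Appendix B.1, evaluates a discretization of (2.1). The medium enters only through the biases. Networks that represent Lax–Oleinik formulas for a fixed initial condition appear in [7].

### 3.2 Learning Bounds

**Theorem 3.2 (Learning Bound).** *Let $M$ be sufficiently large, $R=\log M$ and $N=\lceil M^{3/(9+2\alpha)}\rceil$. Let*
$$
\hat\Psi\in\operatorname*{arg\,min}_{\Psi\in\Sigma(N,R)}\sum_{i=1}^M\|\Psi(u_i)-\Pi_NY_i\|^2 .
$$
*Then, for every $\kappa\in[0,1]$,*
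$$
\sup_{\rho\in\mathsf M}\mathbb E\|\hat\Psi-S_\rho\|^2_{\mathcal H}\le M^{-\frac{2\alpha}{9+2\alpha}}(\log M)^C .
$$

A minimizer exists by compactness, but finding it is a nonconvex problem. The conservation law in (2.2) is linear in $\rho$, which suggests a convex alternative similar to weak-form equation regression [21]. Put $m=\lfloor c_0M\rfloor$ for a small constant $c_0$, and solve
$$
\hat\rho\in\operatorname*{arg\,min}\Big\{\sum_{i=1}^M\langle r,Y_i-u_i\rangle^2:\ r=\Pi_mr,\ \textstyle\int_{\mathbb T} r=1\Big\}. \tag{3.1}
$$
Replace $\hat\rho$ by $1$ if $\hat\rho\notin\mathsf M$.

**Theorem 3.3 (Learning in Polynomial Time).** *Let $\kappa=0$ and $s>a+1/2$. Let $\Psi_{\hat\rho}$ be the network of Theorem 3.1 with $R=\log M$ and $N=\lceil M^{2s/\alpha}\rceil$. For sufficiently large $M$,*
$$
\sup_{\rho\in\mathsf M^s}\mathbb E\|\Psi_{\hat\rho}-S_\rho\|_{\mathcal H}^2\le CM^{-(s-a)}\log M .
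$$
*The procedure reads at most $M$ Fourier coefficients of each function and uses $\mathrm{poly}(M)$ arithmetic operations.*

The main step is to show that (3.1) is well conditioned. A shock erases all information about an absorbed interval except its $\rho$-weighted mass. Hence no other linear functional can be nearly conserved.

## 4 Learning with Linear Methods

Throughout the rest of the paper, set
$$
\gamma=s+a+\tfrac12 .
$$

### 4.1 Approximation Bound

**Theorem 4.1 (Approximation Bound).** *Let $n$ be sufficiently large.*

*(a) For every $s>0$, there is a finite set $\mathsf P_n\subset\mathsf M^s$ such that every subspace $V\subset\mathcal H$ of dimension at most $n$ satisfies*
$$
\frac1{|\mathsf P_n|}\sum_{\rho\in\mathsf P_n}\operatorname{dist}(S_\rho,V)^2\ge c(\log n)^{-\gamma}.
$$

*(b) If $s>a+1/2$, there is a subspace $V\subset\mathcal H$ of dimension at most $n$ with*
$$
\sup_{\rho\in\mathsf M^s}\operatorname{dist}(S_\rho,V)^2\le(\log n)^{-\gamma}(\log\log n)^C .
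$$

The theorem determines the Kolmogorov width of the family of *operators*, up to iterated logarithms. The family of *solutions* is much smaller: its width decays algebraically by (2.3).

Each term of $\gamma$ has an interpretation. A space of dimension $e^m$ can list all media at resolution about $1/m$. The unresolved part of the medium has size $m^{-s}$, and it displaces a shock by a Gaussian amount of size $m^{-s-a}$. Polynomials of degree about $m$ in the input resolve this displacement to a further factor $m^{-1/2}$. Part (a) says that no other features do better.

### 4.2 Learning Bound

**Theorem 4.2 (Learning Bound).**

*(a) For every $s>0$ and sufficiently large $n$, every linear method with budget $n$ satisfies*
$$
\sup_{\rho\in\mathsf M^s}\mathbb E\|\hat S-S_\rho\|_{\mathcal H}^2\ge c(\log n)^{-\gamma}.
$$

*(b) Let $s>a+1/2$ and let $M$ be sufficiently large. There are a scalar positive semidefinite kernel $k$ and an integer $p$ such that $\hat S(u)=\frac1M\sum_ik(u,u_i)\Pi_pY_i$ satisfies, for all $\kappa\in[0,1]$,*
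$$
\sup_{\rho\in\mathsf M^s}\mathbb E\|\hat S-S_\rho\|_{\mathcal H}^2\le(\log M)^{-\gamma}(\log\log M)^C .
$$

Combining this with Theorem 3.3 answers the question of the introduction.

**Corollary 4.3 (Exponential Separation).** *Let $\kappa=0$ and $s>a+1/2$, and consider reaching risk $\varepsilon^2$ uniformly over $\mathsf M^s$. As $\varepsilon\to0$, the best scalar kernel method needs*
$$
\exp\big(\varepsilon^{-2/\gamma+o(1)}\big)
$$
*samples, and every linear method needs a budget of at least $\exp(c\,\varepsilon^{-2/\gamma})$. An FNO trained in polynomial time needs at most $\varepsilon^{-2/(s-a)+o(1)}$ samples.*

For example, with $a=2$ and $s=4$, the two sample sizes are $\exp(\varepsilon^{-4/13+o(1)})$ and $\varepsilon^{-1+o(1)}$. By Theorem 3.2, the gap between polynomial and stretched-exponential sample sizes also holds with noise and for every $s>0$.

### 4.3 Example: The Viscous Equation

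Let $S_\rho^\nu$ be the time-$T$ solution operator of
$$
\rho\,\partial_tv+\partial_x(v^2/2)=\nu\,\partial_x(\rho^{-1}\partial_xv),\qquad 0<\nu<1/2 .
$$

**Proposition 4.4.** *For every $\rho\in\mathsf M$, $\|S^\nu_\rho-S_\rho\|_{\mathcal H}^2\le C\nu\log^2(1/\nu)$. When the data and the target come from $S_\rho^\nu$, Theorem 3.2 holds with the additional error $C\nu\log^2(1/\nu)$, and Theorem 4.2(a) holds whenever $(\log n)^{-\gamma}\ge C\nu\log^2(1/\nu)$.*

The separation therefore persists for accuracies $\varepsilon\ge C\sqrt\nu\log(1/\nu)$.

## 5 Conclusions

For a quadratic conservation law with Gaussian inputs, the best kernel converges logarithmically while FNOs converge algebraically. We identified the exponent of the logarithmic rate for $s>a+1/2$.

Our FNO exponents are not claimed to be optimal. They concern a global empirical risk minimizer and a procedure tailored to (1.1), and we do not analyze gradient descent. The sharpness of $\gamma$ for $s\le a+1/2$ also remains open.

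## Appendix A. Background Lemmas

For $\tau>0$, define
$$
\Delta_\tau(x)=\sup\big\{|\xi(y)-\xi(y(x))|:\ G(x,y)\le\min G(x,\cdot)+\tau\big\}.
$$

**Lemma A.1 (Near-Minimizers).** *For all $\rho\in\mathsf M$ and $u\in C(\mathbb T)$, $\|\Delta_\tau\|^2\le C\tau\log(2+1/\tau)$.*

*Proof.* Write $X=\xi(x)$ and $\eta(X)=\xi(y(x))$. Then $\eta$ is nondecreasing and $\eta(X+1)=\eta(X)+1$. Let $y$ be a $\tau$-minimizer at $X$, and let $r>0$. Add its near-optimality inequality to the optimality inequality for $\eta(X+r)$ at $X+r$. The integrals cancel, leaving $r(\xi(y)-\eta(X+r))\le T\tau$. The same argument at $X-r$ gives a lower bound, so
$$
\Delta_\tau(x)\le\eta(X+r)-\eta(X-r)+T\tau/r .
$$
Taking $r=\lceil\sqrt\tau\rceil$ yields $\Delta_\tau\le C(1+\sqrt\tau)$, which settles the case $\tau\ge1$.

For $\tau<1$, note that $\int_0^1[\eta(X+r)-\eta(X-r)]\,dX=2r$. Markov's inequality with $r=2T\tau/b$ shows that $\{\Delta_\tau>b\}$ has $X$-measure at most $8T\tau/b^2$. Integrate against $2b\,db$ over $\sqrt\tau\le b\le C$, and use $dx\le4\,dX$. ∎

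Set $I=[\frac16,\frac56]$, $A=144(5+1/T)$, $u^*(y)=A\sin2\pi y$, and
$$
E=\big\{u:\ \|u-u^*\|_\infty\le\min\{1,1/(24T)\}\big\}.
$$
By full support, $\mu(E)>0$.

**Lemma A.2 (An Absorbed Interval).** *If $\rho\in\mathsf M^s$ and $u\in E$, then no minimizer of any $G(x,\cdot)$ lies in $I+\mathbb Z$. The same holds with $E$ and $I$ both translated by $1/2$.*

*Proof.* Let $\bar u=\langle\rho,u\rangle$. The function $P_u(y)=\int_0^y\rho(u-\bar u)$ is periodic. Up to a term independent of $y$,
$$
G(x,y)=P_u(y)+\big(\xi(y)-\xi(x)+T\bar u\big)^2/(2T).
$$
Some minimizer of $P_u$ makes the expression in parentheses at most $1/2$ in modulus. Hence every minimizer $y$ of $G(x,\cdot)$ satisfies $P_u(y)\le\min P_u+1/(8T)$.

Since $|\rho-1|\le1/2$, we have $|\langle\rho,u^*\rangle|\le A/\pi$. Thus $P_{u^*}$ first increases and then decreases on $[\frac1{12},\frac{11}{12}]$. Its slope has modulus at least $A/12$ on $[\frac1{12},\frac16]$ and on $[\frac56,\frac{11}{12}]$. Therefore $P_{u^*}\ge\min P_{u^*}+A/144$ on $I$. For $u\in E$ we have $\|P_u-P_{u^*}\|_\infty\le2$, so $P_u\ge\min P_u+1+1/T$ on $I$. The translated statement follows by translation invariance of $\mathsf M^s$. ∎

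**Lemma A.3 (Gaussian Directions).** *Let $b_1,\dots,b_k\in H^a$ be linearly independent. Then $u=u^\perp+\sum_jg_jb_j$, where $g\in\mathbb R^k$ is independent of $u^\perp$ and has density at most $\prod_jC\|b_j\|_{H^a}$.*

*Proof.* Decompose $u$ along the span of the $b_j$ and its orthogonal complement in the Cameron–Martin space. Then $g\sim N(0,\Gamma^{-1})$, where $\Gamma$ is the Cameron–Martin Gram matrix of the $b_j$. The density is at most $\sqrt{\det\Gamma}$, and Hadamard's inequality finishes the proof. ∎

## Appendix B. Supplementary Materials for Section 3

### B.1 Proof of Theorem 3.1

Let $h=1/(2N+1)$, $r=h^{2\alpha/3}$, and $\|u\|_{C^\alpha}\le R$. Define
$$
\Phi(X)=\min_y\Big\{\int_0^y\rho u+\frac{(X-\xi(y))^2}{2T}\Big\},\qquad v_r(x)=\frac{\Phi(\xi(x)+r)-\Phi(\xi(x))}{r}.
$$
We have $\Phi'(\xi(x))=S_\rho(u)(x)$ almost everywhere. By (2.2), $|v_r|\le R$, $v_r$ is $CR/r$-Lipschitz, and $\|v_r-S_\rho(u)\|^2\le Cr$.

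*The scheme.* For a grid point $x$, let $\bar\rho(x)=h^{-1}\int_x^{x+h}\rho$. For $|j|\le J=\lceil4(TR+1)/h\rceil$ and $t\in\{0,r\}$, put
$$
c_j(x)=h\sum_{l=0}^{j-1}(\bar\rho u)(x+lh),\qquad b_j^t(x)=\frac{(\xi(x)+t-\xi(x+jh))^2}{2T}.
$$
For $j<0$, the sum means $-\sum_{l=j}^{-1}$. Both functions are periodic in $x$.

Hölder continuity gives $|c_j(x)-\int_x^{x+jh}\rho u|\le CR^2h^\alpha$. The minimizer defining $\Phi(\xi(x)+t)$ lies within $Jh$ of $x$, and the objective is $CR$-Lipschitz there. Hence
$$
\min_j\big(c_j+b_j^t\big)(x)=\Phi(\xi(x)+t)-\int_0^x\rho u+O(R^2h^\alpha).
$$
Subtracting the two minima and dividing by $r$ gives $v_r(x)$ with error $CR^2h^\alpha/r$. Clipping to $[-R,R]$ does not increase this error.

*The network.* Write $\bar\rho u=\frac14[(u+\bar\rho)^2-(u-\bar\rho)^2]$. Replace the square by its piecewise linear interpolant of mesh at most $h$ on $[-R-2,R+2]$. One layer of width $CR/h$, with $\pm\bar\rho$ in its biases, then computes $\bar\rho u$ to accuracy $h^2$. This error is absorbed in the preceding estimates.

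Each $c_j$ is a circular convolution of $\bar\rho u$, and each $b_j^t$ is a bias. The identity
$$
\min(z,z')=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)-\mathrm{ReLU}(z-z')
$$
computes both minima with $C\log J$ layers of width $CJ$. Clipping takes one more layer. All parameters are explicit and at most $(RN)^{C_0}$ in modulus.

The $L^2$ norm of a trigonometric interpolant is the root mean square of its grid values. So the network belongs to $\Sigma(N,R)$, and its output is within $CR^2h^\alpha/r$ of the interpolant of $v_r$. That interpolant is within $Ch\|v_r'\|\le CRh/r$ of $v_r$. The total error is at most $C(\sqrt r+R^2h^\alpha/r)\le CR^2h^{\alpha/3}$. ∎

### B.2 Proof of Theorem 3.2

Let $\mu'$ be $\mu$ conditioned on $\|u\|_{C^\alpha}\le R$. The complement of this event has probability at most $Ce^{-c\log^2M}$, and $\|\Psi(u)-S_\rho(u)\|\le R+\|u\|_\infty$ always. We may therefore replace $\mu$ by $\mu'$, for both training and testing, at a cost $O(1/M)$ in the risk. Write $L(\Psi)=\mathbb E_{\mu'}\|\Psi(u)-S_\rho(u)\|^2$.

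*Covering.* A network in $\Sigma(N,R)$ has at most $CR^2N^3\log(RN)$ real parameters. Each layer is an affine map of norm at most $(RN)^C$ followed by a 1-Lipschitz map. For $\|u\|_\infty\le R$, the output is thus $(RN)^{C\log(RN)}$-Lipschitz in the parameters. Hence $\Sigma(N,R)$ contains an $M^{-2}$-net $\mathcal N$, in the uniform norm over such inputs, with $\log|\mathcal N|\le N^3(\log M)^C$.

*Concentration.* Up to a term independent of $\Psi$, the objective is $\sum_i\ell_i(\Psi)$, where
$$
\ell_i(\Psi)=d_i-2\kappa\langle\Psi(u_i)-S_\rho(u_i),\zeta_i\rangle,\qquad d_i=\|\Psi(u_i)-S_\rho(u_i)\|^2\le4R^2 .
$$
For $\lambda=1/(8R^2)$, we have $\mathbb E[e^{\pm\lambda\ell_i}\mid u_i]=\exp((\pm\lambda+2\lambda^2\kappa^2)d_i)$. The inequalities $e^{-t}\le1-t/2$ and $e^t\le1+2t$ on $[0,1]$ give
$$
\mathbb Ee^{-\lambda\ell_i}\le e^{-\lambda L(\Psi)/4},\qquad\mathbb Ee^{\lambda\ell_i}\le e^{4\lambda L(\Psi)}.
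$$
By Markov's inequality and a union bound, with probability at least $1-2M^{-2}$,
$$
\frac1M\sum_i\ell_i(\Psi)\ge\frac{L(\Psi)}4-\frac{\log(M^2|\mathcal N|)}{\lambda M}\ \ \text{for all }\Psi\in\mathcal N,\qquad
\frac1M\sum_i\ell_i(\Psi_\rho)\le4L(\Psi_\rho)+\frac{2\log M}{\lambda M}.
$$
Moving $\hat\Psi$ to the net changes $L$ by at most $4RM^{-2}$ and $\ell_i$ by at most $M^{-2}(4R+2\|\Pi_N\zeta_i\|)$. Also, $\max_i\|\Pi_N\zeta_i\|\le M$ except with probability $M^{-2}$. Since $\hat\Psi$ minimizes the objective, taking expectations gives
$$
\mathbb EL(\hat\Psi)\le16L(\Psi_\rho)+N^3(\log M)^C/M. \tag{B.1}
$$
Theorem 3.1 gives $L(\Psi_\rho)\le CR^4N^{-2\alpha/3}$, and our choice of $N$ balances the two terms. ∎

### B.3 Proof of Theorem 3.3

We use the small-ball method of [14]. Write $\Theta(u)=S_\rho(u)-u$.

*Step 1: a small-ball bound.* We claim that every nonzero mean-zero trigonometric polynomial $w$ of degree at most $m$ satisfies
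$$
\mu\big(|\langle w,\Theta(u)\rangle|\ge cm^{-a}\|w\|\big)\ge c. \tag{B.2}
$$
Fix a smooth $\chi$ on $\mathbb T$ such that $\chi$ is supported in $I$ and $1-\chi$ is supported in $I+\frac12$. Fix a smooth bump $\beta\ge0$, $\beta\neq0$, supported in both arcs. Define
$$
b=w-\langle\rho,w\rangle,\qquad b_1=\chi b-\frac{\langle\rho,\chi b\rangle}{\langle\rho,\beta\rangle}\beta,\qquad b_2=b-b_1 .
$$
Then $b_1$ and $b_2$ are supported in $I$ and $I+\frac12$ respectively. Both are orthogonal to $\rho$ and have $H^a$ norm at most $Cm^a\|w\|$. Since $\langle w,b\rangle=\|w\|^2$, one of them has inner product at least $\|w\|^2/2$ with $w$. Suppose it is $b_1$; the other case uses the translate of $E$.

Adding a multiple of $b_1$ to $u$ changes $G(x,\cdot)$ outside $I+\mathbb Z$ by at most an additive constant. By Lemma A.2, $S_\rho$ is therefore constant on the intersection of $E$ with any line $u^\perp+gb_1$. On that intersection, $\langle w,\Theta\rangle$ is affine in $g$ with slope $-\langle w,b_1\rangle$. Lemma A.3 gives
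$$
\mu\big(E\cap\{|\langle w,\Theta\rangle|<t\}\big)\le Ctm^a/\|w\| .
$$
Choosing $t$ to make the right side equal to $\mu(E)/2$ proves (B.2).

*Step 2: recovery of the medium.* The sets $\{z\in\mathbb R^{2m}:|\langle w,z\rangle|\ge t\}$ form a class of VC dimension $O(m)$. If $c_0$ is small, the VC uniform convergence theorem and (B.2) imply that, with probability at least $1-e^{-cM}$,
$$
\|w\|_M:=\Big(\frac1M\sum_i\langle w,\Theta(u_i)\rangle^2\Big)^{1/2}\ge cm^{-a}\|w\|
$$
for all such $w$ simultaneously. With probability at least $1-e^{-cM}$, we also have $\frac1M\sum_i\|u_i\|_\infty^2\le C$.

On these events, (3.1), (2.2) and Jackson's inequality give
$$
\|\hat\rho\|_M\le\|\Pi_m\rho\|_M=\|\Pi_m\rho-\rho\|_M\le Cm^{-s}.
$$
Taking $w=\hat\rho-\Pi_m\rho$ shows that $\|\hat\rho-\rho\|\le\delta:=Cm^{a-s}$. Moreover,
$$
\|\hat\rho-\rho\|_\infty\le\sqrt{2m+1}\,\|w\|+Cm^{-s}\log m,
$$
which tends to zero because $s>a+1/2$. Thus $\hat\rho\in\mathsf M$ for large $M$.

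*Step 3: prediction.* The coordinate maps of $\rho$ and $\hat\rho$ differ by at most $\delta$. For $x\in[0,1]$, the minimizers for both media lie in $|y|\le1+4T\|u\|_\infty$. There the two objectives differ by at most $\tau/2$, where $\tau=C(1+\|u\|_\infty)^2\delta$. Hence
$$
|S_{\hat\rho}(u)-S_\rho(u)|\le(\Delta_\tau+2\delta)/T .
$$
Lemma A.1 gives $\|S_{\hat\rho}-S_\rho\|_{\mathcal H}^2\le C\delta\log(1/\delta)$. Theorem 3.1 and the Gaussian tails give $\|\Psi_{\hat\rho}-S_{\hat\rho}\|^2_{\mathcal H}\le CM^{-s}$. The exceptional training events contribute at most $CR^2e^{-cM}$. Finally, (3.1) is a linear least squares problem of size $O(M)$. ∎

## Appendix C. Supplementary Materials for Section 4

### C.1 Proof of Theorem 4.1(a)

*Step 1: the media.* Fix a nonzero $\beta\in C_c^\infty(0,1)$ with mean zero. For $\theta\in\{0,1\}^m$, let $w_\theta$ be the periodic function given on $[0,1]$ by
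$$
w_\theta(y)=cm^{-s}\sum_{j=1}^m\theta_j\,\beta\big(12m(y-\tfrac16)-j+1\big).
$$
It has mean zero and is supported in $(\frac16,\frac14)$. For small $c$, $1+w_\theta\in\mathsf M^s$.

By the Varshamov–Gilbert bound, at least $2^{m/8}$ vectors $\theta$ have pairwise Hamming distance at least $m/8$. Let $\mathcal W$ be the corresponding set of functions and $\mathsf P_n=1+\mathcal W$. Choose $m=\lceil C\log n\rceil$ so that $|\mathcal W|\ge4(n+2)/\mu(E)$.

The difference $v$ of two distinct elements of $\mathcal W$ satisfies $\|v\|\ge cm^{-s}$ and $\|v\|_{H^a}\le Cm^{a-s}$. Since $\|v\|^2\le\|v\|_{H^a}\|v\|_{H^{-a}}$,
$$
\operatorname{Var}\langle v,u\rangle\ge\sigma^2,\qquad\sigma=cm^{-s-a}. \tag{C.1}
$$

*Step 2: an exact formula for the shock.* Let $u\in E$, $w\in\mathcal W$, $\rho=1+w$ and $z=\langle w,u\rangle$. Then $|\int_{\mathbb T} u|\le1/(24T)$, and $|z|\le1/(24T)$ for large $m$. Let $G_1$ be the objective (2.1) for the constant medium. Put $J_l=[l-\frac16,l+\frac16]$ and $U=[\frac14,\frac34]$.

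For $x\in U$ and $y\in J_l$, we have $\xi(x)=x$ and $\xi(y)=y$. Therefore
$$
G(x,y)=G_1(x,y)+lz,\qquad G(x,y+1)-G(x,y)=\int_{\mathbb T} u+z+\frac{1/2-x+y}{T}. \tag{C.2}
$$
By Lemma A.2, every minimizer lies in some $J_l$. Comparing $y$ with $y\pm1$ in (C.2) gives $|x-y|\le7/12$, so $l\in\{0,1\}$.

Define $\Phi_l(x)=\min_{y\in J_l}G_1(x,y)$ and $D=\Phi_0-\Phi_1$. These Lipschitz functions depend on $u$ but not on $w$. Almost everywhere, $\Phi_l'(x)=(x-y_l)/T$, where $y_l\in J_l$ is the minimizer. Hence
$$
\frac2{3T}\le D'\le\frac4{3T}.
$$
The second identity in (C.2), applied to the constant medium, gives $D(\frac14)\le-1/(24T)$ and $D(\frac34)\ge1/(24T)$. So $D(U)$ contains $0$ and $z$.

By the first identity in (C.2), $S_\rho(u)$ equals $\Phi_0'$ where $D<z$ and $\Phi_1'$ where $D>z$. Consequently,
$$
S_\rho(u)-S_1(u)=D'\cdot\big(\mathbf 1_{D<z}-\mathbf 1_{D<0}\big)\quad\text{a.e. on }U. \tag{C.3}
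$$

*Step 3: from shocks to exponentials.* For $F\in\mathcal H$, define
$$
(\mathcal TF)(u,\omega)=\mathbf 1_E(u)\int_UF(u)(x)\,e^{i\omega D(x)}\,dx,\qquad\omega\in\mathbb R .
$$
The substitution $t=D(x)$ and Plancherel's theorem give
$$
\int_{\mathbb R}\|\mathcal TF(\cdot,\omega)\|^2_{L^2(\mu)}\,d\omega\le3\pi T\,\|F\|_{\mathcal H}^2 .
$$
Write $f_{w,\omega}(u)=e^{i\omega\langle w,u\rangle}$. By (C.3),
$$
\mathcal T(S_\rho-S_1)(\cdot,\omega)=\mathbf 1_E\,(f_{w,\omega}-1)/(i\omega).
$$
Let $F_1,\dots,F_n$ span $V$. Let $V_\omega\subset L^2(\mu;\mathbb C)$ be the span of $\mathbf 1_E$, $\mathcal TS_1(\cdot,\omega)$ and the $\mathcal TF_j(\cdot,\omega)$. It has dimension at most $n+2$, and
$$
3\pi T\operatorname{dist}(S_{1+w},V)^2\ge\int_{\mathbb R}\operatorname{dist}(\mathbf 1_Ef_{w,\omega},V_\omega)^2\,\frac{d\omega}{\omega^2}. \tag{C.4}
$$

*Step 4: counting dimensions.* By (C.1), the off-diagonal entries of the Gram matrix of $(f_{w,\omega})_{w\in\mathcal W}$ lie in $[0,e^{-\omega^2\sigma^2/2}]$. For $\omega\ge\omega_0=\sqrt{2m}/\sigma$, this matrix has norm at most $1+2^me^{-m}\le2$. Every unit vector $\varphi\in L^2(\mu;\mathbb C)$ therefore satisfies
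$$
\sum_w|\langle\mathbf 1_Ef_{w,\omega},\varphi\rangle_\mu|^2=\sum_w|\langle f_{w,\omega},\mathbf 1_E\varphi\rangle_\mu|^2\le2 .
$$
Summing over an orthonormal basis of $V_\omega$ gives
$$
\frac1{|\mathcal W|}\sum_w\operatorname{dist}(\mathbf 1_Ef_{w,\omega},V_\omega)^2\ge\mu(E)-\frac{2(n+2)}{|\mathcal W|}\ge\frac{\mu(E)}2 .
$$
Average (C.4) over $w$ and integrate over $\omega\ge\omega_0$. The result is at least $c/\omega_0\ge cm^{-\gamma}$. ∎

### C.2 Proof of Theorem 4.1(b)

We build the features from a coarse description of the whole medium and a fine description near a few candidate minimizers. The count resembles the bound of matrix rank by communication cost [20].

Let $m$ be large. In this proof, $\lesssim$ hides a factor $C(\log m)^C$. Set
$$
R=\log m,\qquad Q=\lceil2TR\rceil+2,\qquad\tau=m^{-\gamma}.
$$
Note that $2s>\gamma$. If $x\in[0,1)$ and $\|u\|_\infty\le R$, all minimizers lie in $[-Q,Q]$. Divide this window into the $2Qm$ cells $C_i=[i/m,(i+1)/m]$. Since $\mathbb E\|u-\Pi_Nu\|^2\le CN^{1-2a}$, we can choose $N\le m^C$ such that $\|u-\Pi_Nu\|\le m^{-s}$ except with probability $m^{-2s}$.

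*Step 1: two descriptions of the medium.* On each cell, project $\rho$ in $L^2$ onto polynomials of degree less than $\lceil s\rceil$. Round the coefficients, with uniform error at most $m^{-2s}$. The resulting periodic function $\rho^c$ satisfies $\|\rho-\rho^c\|_\infty\le Cm^{-s}$ and takes at most $e^{Cm\log m}$ values as $\rho$ ranges over $\mathsf M^s$. Define the centered Gaussian variables
$$
Z_i=\int_0^{i/m}(\rho-\rho^c)\,\Pi_Nu .
$$
Before rounding, the residual is orthogonal to the polynomials on each cell. These piecewise polynomials approximate any $b\in H^a$ within $Cm^{-a}\|b\|_{H^a}$ in $L^2$. By duality, and since rounding contributes only $CQm^{-2s}$, each $Z_i$ has standard deviation at most
$$
\sigma=CQm^{-s-a}.
$$

The *record* of the cell $C_i$ consists of $\xi(i/m)$, rounded to accuracy $m^{-2s}$, and a rounded piecewise polynomial approximation of $\rho$ on $m$ equal subcells. There are at most $e^{Cm\log m}$ possible records. A record determines functions $\tilde\rho,\tilde\xi$ on $C_i$ that are within $Cm^{-2s}$ of $\rho,\xi$, with $\tilde\xi$ continuous.

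*Step 2: few cells can contain the minimizer.* Let $G^c$ be the objective (2.1) with $\rho^c$ in place of $\rho$. There is $t\lesssim m^{-s}$, independent of $\rho$, such that $|G-G^c|\le t$ on the window whenever $\|u\|_\infty\le R$. Define
$$
\mathcal I(u,x)=\Big\{i:\ \min_{C_i}G^c(x,\cdot)\le\min_{[-Q,Q]}G^c(x,\cdot)+2t\Big\}.
$$
This set depends on $\rho$ only through $\rho^c$. When $\|u\|_\infty\le R$, it includes a cell containing $y(x)$, and each $i\in\mathcal I$ satisfies $M_i:=\min_{C_i}G(x,\cdot)\le\min G(x,\cdot)+4t$.

Fix $x$ and an integer $k$. If $|\mathcal I|>4Qk$, then one period contains pairwise nonadjacent cells $i_0<\dots<i_k$ of $\mathcal I$. Consider any fixed tuple of this kind, and let $n_j=i_j-i_{j-1}-1\ge1$. Choose a smooth periodic bump $b_j\ge0$ of integral one, supported in the $j$th gap, with
$$
\|b_j\|_{H^a}\le C(m/n_j)^{a+1/2}.
$$
Adding $\sum_jg_jb_j$ to $u$ changes $M_{i_j}-M_{i_{j-1}}$ by exactly $g_j\langle\rho,b_j\rangle$, and $\langle\rho,b_j\rangle\ge1/2$. By Lemma A.3, the probability that all $k$ differences have modulus at most $4t$ is at most $\prod_jCt(m/n_j)^{a+1/2}$.

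Sum over $i_0$ and the $n_j$. Since $a+1/2>1$, we obtain
$$
\mu\big(\|u\|_\infty\le R,\ |\mathcal I|>4Qk\big)\le2Qm\,\big(Ctm^{a+1/2}\big)^k .
$$
Because $s>a+1/2$, a sufficiently large constant $k$ makes this at most $m^{-2s}$. Put $K=4Qk$.

Call $(u,x)$ *good* if $\|u\|_\infty\le R$, $\|u-\Pi_Nu\|\le m^{-s}$ and $|\mathcal I|\le K$. Our approximation will vanish on the other pairs. By (2.2), they contribute $\lesssim m^{-2s}$ to the squared error.

*Step 3: a soft minimum.* For a good pair, $i\in\mathcal I$ and $y\in C_i$, define
$$
\tilde G_i(y)=\int_0^{i/m}\rho^cu+\int_{i/m}^y\tilde\rho u+\frac{(\tilde\xi(x)-\tilde\xi(y))^2}{2T},
$$
using the records of $C_i$ and of the cell containing $x$. Then $|G(x,y)-\tilde G_i(y)-Z_i|\lesssim m^{-2s}$, which is at most $\tau$ for large $m$.

Let $y_i$ be the leftmost minimizer of $\tilde G_i$ and $\tilde M_i$ its minimum. Put $v_i=(\tilde\xi(x)-\tilde\xi(y_i))/T$, so that $|v_i|\le CQ$. For $z\in\mathbb R^{\mathcal I}$, set
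$$
F(z)=\frac{\sum_{i\in\mathcal I}v_i\,e^{-(\tilde M_i+z_i)/\tau}}{\sum_{i\in\mathcal I}e^{-(\tilde M_i+z_i)/\tau}} .
$$
Let $\tau'=\tau(2+2s\log m)$ and $Z=(Z_i)_{i\in\mathcal I}$. At $z=Z$, every index with $G(x,y_i)>\min G(x,\cdot)+\tau'$ has weight at most $m^{-2s}$. Therefore
$$
|F(Z)-S_\rho(u)(x)|\lesssim\Delta_{\tau'}(x)+m^{-2s}.
$$
By Lemma A.1, the squared error of $F(Z)$, integrated over good pairs, is $\lesssim\tau$.

*Step 4: a polynomial in the offsets.* As in [8], we approximate on a bounded region and control the growth outside it by moments. Let
$$
q=\lceil m\log^8m\rceil,\qquad B=4\sigma\sqrt{Kq}.
$$
When $|\operatorname{Im}z_i|\le\tau$ for all $i$, every term in the denominator of $F$ has argument in $[-1,1]$. So $F$ is holomorphic and bounded by $CQ$ there. This region contains the product of the Bernstein ellipses for $[-B,B]$ with parameter $1+\tau/B$.

Let $P$ be the tensor Chebyshev series of $F$, truncated at degree $q$ in each variable. The standard coefficient bound gives
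$$
\sup_{[-B,B]^{\mathcal I}}|P-F|\le CQK\,(2+2B/\tau)^K(1+\tau/B)^{-q}\le m^{-2s}.
$$
The last inequality holds because $\tau\le B$ and $q\tau/B\ge c\log^{5/2}m$, while $K\log(2+2B/\tau)\le C\log^2m$.

Outside the cube, the Chebyshev growth bound in each variable gives $|P(z)|\le CQ(2\|z\|_\infty/B)^{Kq}$. The squared error from this region is at most
$$
CQ^2\sum_i\mathbb E\,(2|Z_i|/B)^{2Kq}\le CQ^3m\,\big(8Kq\sigma^2/B^2\big)^{Kq}=CQ^3m\,2^{-Kq}.
$$
The sum runs over all cells, so the dependence of $\mathcal I$ on $u$ causes no difficulty. We conclude that
$$
\|\mathbf 1_{\rm good}\,P(Z)-S_\rho\|_{\mathcal H}^2\lesssim m^{-\gamma}.
$$

*Step 5: the dimension.* Split the good pairs according to $\mathcal I$ and the cell containing $x$. On each piece, the indicator and the at most $(q+1)^K$ coefficients of $P$ are bounded functions of $(u,x)$. These functions are determined by $\rho^c$, the cell indices and at most $K+1$ records. Over all $\rho\in\mathsf M^s$, they range over at most $e^{CKm\log m}$ possibilities.

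The remaining dependence on $\rho$ is through monomials in $Z$. Each is a polynomial of degree at most $Kq$ in the $2N+1$ Fourier coefficients of $\Pi_Nu$. Such polynomials form a space of dimension at most $(2N+2)^{Kq}$.

Let $V$ be spanned by all products of an indicator, a corresponding coefficient and such a polynomial. It contains $\mathbf 1_{\rm good}P(Z)$ for every $\rho\in\mathsf M^s$, and $\log\dim V\le Cm\log^{10}m$. Taking $m=\lfloor c\log n/(\log\log n)^{10}\rfloor$ completes the proof. ∎

### C.3 Proof of Theorem 4.2

*(a)* Condition on the inputs and the internal randomness. Their law does not depend on $\rho$. It suffices to bound the conditional risk, averaged over one of the deterministic sets of Theorem 4.1(a).

For type 2, the estimator lies in a fixed space of dimension at most $n$, and that theorem applies directly.

For type 1, $\Pi_n\hat S$ lies in a fixed space of dimension at most $n(2n+1)$. By (2.3),
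$$
\|\Pi_n\hat S-S_\rho\|_{\mathcal H}^2\le\|\hat S-S_\rho\|_{\mathcal H}^2+C/n .
$$
The last term is negligible compared with $(\log n)^{-\gamma}$.

For type 3, write $y_\rho=(S_\rho(u_i))_{i\le M}$. The conditional risk equals
$$
\|F_0+\mathcal Ay_\rho-S_\rho\|_{\mathcal H}^2+\kappa^2\|\mathcal A\|_{\rm HS}^2 .
$$
If $\kappa\|\mathcal A\|_{\rm HS}\ge1$, there is nothing to prove. Otherwise, $\mathcal A$ is within $1/(\kappa n^2)$, in operator norm, of an operator of rank at most $\lceil n^4\rceil$. With probability at least $1/2$, the inputs satisfy $\sum_i\|u_i\|_\infty^2\le CM$. By (2.2), every $F_0+\mathcal Ay_\rho$ is then within $C\sqrt M/(\kappa n^2)\le C/n$ of one fixed space of dimension at most $\lceil n^4\rceil+1$. Theorem 4.1(a) applies again.

*(b)* Let $p=\lfloor M^{1/8}\rfloor$, and take $V$ from Theorem 4.1(b) with $n=p$. Let $(\varphi_j)$ be an $L^2(\mu)$-orthonormal basis for the span of the functions
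$$
u\mapsto\mathbf 1_{\|u\|_\infty\le p}\,\langle F(u),e_l\rangle,\qquad F\in V,\ |l|\le p .
$$
It has at most $p(2p+1)$ elements. Set $k(u,u')=\sum_j\varphi_j(u)\varphi_j(u')$.

The mean of $\hat S$ is the orthogonal projection of $S_\rho$ onto the span of the $\varphi_je_l$, $|l|\le p$. This space contains $\mathbf 1_{\|u\|_\infty\le p}\Pi_pF$ for every $F\in V$. By (2.3) and the Gaussian tails, the squared bias is at most $C\operatorname{dist}(S_\rho,V)^2+C/p$. The variance is at most
$$
\frac1M\,\mathbb E\big[k(u_1,u_1)\|\Pi_pY_1\|^2\big]\le\frac{p(2p+1)(p^2+2p+1)}M\le CM^{-1/2}.\qquad∎
$$

### C.4 Proof of Proposition 4.4

In the coordinate $\xi$, the equation is the usual viscous Burgers equation. Fix $x$. Put $R=1+\|u\|_\infty$, $\eta=\xi(y)-\xi(y(x))$ and $\Gamma(\eta)=G(x,y)-\min G(x,\cdot)\ge0$. The Cole–Hopf formula [10, §4.4] gives
$$
|S_\rho^\nu(u)(x)-S_\rho(u)(x)|\le\frac{\int|\eta|\,e^{-\Gamma/2\nu}\,d\eta}{T\int e^{-\Gamma/2\nu}\,d\eta}.
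$$
By (2.1), $|\Gamma(\eta)-\eta^2/(2T)|\le2R|\eta|$. Hence $\int e^{-\Gamma/2\nu}d\eta\ge c\nu/R$ and $\int|\eta|e^{-\Gamma/4}d\eta\le CR^2$.

Let $\tau=8\nu\log(1/\nu)$. Where $\Gamma\le\tau$, we have $|\eta|\le\Delta_\tau(x)$. Elsewhere, $e^{-\Gamma/2\nu}\le\nu^2e^{-\Gamma/4}$. The difference of the two solutions is thus at most $\Delta_\tau(x)/T+CR^3\nu$, and Lemma A.1 proves the first claim.

The derivation of (B.1) uses only the maximum principle for the target, which also holds for $S^\nu_\rho$. This gives the extension of Theorem 3.2. The proof of Theorem 4.2(a) uses only the maximum principle for the operator generating the labels. A linear method trained on viscous data therefore obeys the same lower bound on its distance to $S_\rho$. The triangle inequality transfers this bound to $S_\rho^\nu$. ∎
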